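# Variational Errors Multiply: Optimal Estimation of Expected Information Gain from Two Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational estimators of the expected information gain (EIG) approximate either the marginal distribution of the outcome or the posterior, and the user must choose between them. We determine what can be achieved with both. Suppose the marginal approximation has KL error at most $\delta\le1$, and the posterior approximation gives importance weights with relative second moment at most $v$. We show that the minimax mean squared error after $T$ calls to the likelihood is, up to absolute constants,
$$\frac{\sigma^2}{T}+\min\Big\{\delta^2,\ \frac{v\,\delta\log(e/\delta)}{T}\Big\},$$
where $\sigma^2$ bounds the ordinary Monte Carlo variance. For estimators that evaluate the likelihood only at simulated outcomes, as nested, contrastive and multilevel estimators do, the factor $\delta\log(e/\delta)$ is provably lost. We obtain it with an unbiased estimator that uses the ballot theorem to abandon most inner loops early.

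## 1 Introduction

Choosing a survey question, a sensor location or a sampling time means predicting how much will be learned from data not yet collected. Bayesian optimal experimental design measures this by the expected information gain [13]. For a prior $p(\theta)$, a design $d$ and a likelihood $p(y|\theta,d)$, it is
$$\mathrm{EIG}(d)=\mathbb E_{p(\theta,y|d)}\Big[\log\frac{p(y|\theta,d)}{p(y|d)}\Big].$$
The marginal $p(y|d)$ is intractable, so this is a nested expectation.

Foster et al. [6] proposed two kinds of remedy. One replaces the marginal by a learned density $q_m(y)$, which is cheap but leaves a bias. The other learns a posterior approximation $q_p(\theta|y)$. Used as an importance sampling proposal, this gives a consistent estimator, at a cost that can be exponential in the KL error of $q_p$. Those authors advise choosing between the two by the dimensions of $y$ and $\theta$ and by the budget.

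We ask instead: *given both approximations, how accurately can the EIG be estimated?* One might expect the answer to be whichever of the two separate accuracies is better. We prove that this is so for every estimator that evaluates the likelihood only at outcomes simulated from the model. If outcomes are also drawn from $q_m$, however, the two errors multiply. A good marginal then compensates for a poor proposal, and conversely.

To show this, we write the gap of the marginal bound in terms of the probabilities that two random paths never cross a straight line. When $q_m$ is accurate, the paths usually cross early and need not be simulated further. The resulting estimator is unbiased and needs only a second moment of the importance weights. We then prove a lower bound, valid for all adaptive algorithms, that matches in every parameter, including the logarithm.

## 2 Background

We fix the design and drop it from the notation. We assume that $q_m$ and $q_p$ can be sampled and evaluated; the prior is an allowed choice of $q_p$. Define
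$$r(y)=\frac{p(y)}{q_m(y)},\qquad w(\theta,y)=\frac{p(\theta)p(y|\theta)}{q_m(y)\,q_p(\theta|y)} .$$
The weight $w$ is computable, and its mean under $q_p(\cdot|y)$ is the unknown ratio $r(y)$. We measure the two approximations by
$$\Delta=\mathrm{KL}\big(p(y)\,\|\,q_m(y)\big),\qquad V=\mathbb E_{p(\theta,y)}\Big[\frac{p(\theta|y)}{q_p(\theta|y)}\Big],$$
and assume throughout that both are finite. Thus $V-1$ is the average $\chi^2$ divergence of the posterior from $q_p$. With the prior as proposal, Jensen's inequality gives $V\ge e^{\mathrm{EIG}}$. We also write $\kappa^2=\mathbb E_{p(y)}[\log^2r]$.

For $(\theta_0,y)\sim p(\theta,y)$, let
$$Z_*=\log\frac{p(y|\theta_0)}{p(y)},\qquad Z_0=\log\frac{p(y|\theta_0)}{q_m(y)}=Z_*+\log r(y).$$
The EIG is $\mathbb EZ_*$, which we assume finite. The marginal estimator $\hat\mu_{\rm marg}$ of [6] averages copies of $Z_0$, whose mean is the upper bound $\mathcal U_{\rm marg}=\mathrm{EIG}+\Delta$. Our task is therefore to estimate $\Delta$.

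We count cost in *calls*. A call either simulates $y\sim p(\cdot|\theta)$ at a chosen $\theta$, or evaluates $p(y|\theta)$ at a chosen pair. An estimator is *passive* if it evaluates the likelihood only at outcomes $y$ returned by earlier simulation calls. It may still choose the values of $\theta$ adaptively and use $q_m$ and $q_p$ in any way.

## 3 A marginal + posterior estimator

Importance sampling typically needs about $V/\Delta$ weights to find $r(y)$ to accuracy $\sqrt\Delta$. The aim of this section is to avoid spending that much on most outcomes.

**Two runs.** Given $y$, let $0<s_1<s_2<\cdots$ be the arrival times of a unit-rate Poisson process. At time $s_i$, draw $\theta_i\sim q_p(\cdot|y)$ and compute $w_i=w(\theta_i,y)$. Put
$$S_s=\sum_{i:\,s_i\le s}w_i,\qquad R_t=S_t/t .$$
We use this process in two ways.

- A *model run*, with law $\mathbb P$ and expectation $\mathbb E$, starts from $(\theta_0,y)\sim p(\theta,y)$. We set $w_0=w(\theta_0,y)$ and draw independent $U,U'\sim\mathrm{Unif}(0,1)$.
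- A *marginal run*, with law $\mathbb Q$, starts from $y\sim q_m$.

In the first and second run respectively, we track
$$m_t=\inf_{0<s\le t}\frac{Uw_0+S_s}{s},\qquad M_t=\sup_{0<s\le t}\frac{S_s}{s}.$$

**The gap as a survival probability.** A natural approximation to $\Delta=\mathbb E\log r$ is
$$D_t=\mathbb E\log\frac{w_0+S_t}{t}.$$
Indeed, $\mathcal U_{\rm marg}-D_t$ is a Poisson version of the adaptive contrastive estimation (ACE) bound of [7]. Sampling its integrand directly takes $t$ further calls on average. The next lemma gives a cheaper route. We write $\log^\pm x=(\pm\log x)_+$; the proofs for this section are in Appendix A.

**Lemma 1.** *For all $t,c>0$,*
$$\mathbb P(m_t\ge c)=\mathbb E_{\mathbb Q}(R_t-c)_+,\qquad \mathbb Q(M_t\le c)=\mathbb E_{\mathbb Q}(1-R_t/c)_+ . \tag{1}$$
*Consequently,*
$$D_t=\mathbb E\log^+m_t+\mathbb E_{\mathbb Q}(1-M_t)_+ . \tag{2}$$

Both integrands in (2) are nonnegative and nonincreasing in $t$. Once either reaches zero it stays there, so its run can be stopped without bias. Moreover, (2) at an earlier time $s$ bounds the chance that a run with a random threshold is still alive. The quantity being estimated therefore controls its own cost.

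**Removing the remaining bias.** In the model run, define
$$\tau=\inf\{s\ge0:\ U'(Uw_0+S_s)>Uw_0\}.$$

**Lemma 2.** *For all $t>0$,*
$$D_t-\Delta=\int_t^\infty\mathbb P(\tau>s)\frac{ds}{s}\le\log\Big(1+\frac Vt\Big),\qquad \mathbb P(\tau>t)\le\frac{eV}{t}.$$

**The estimator $\hat\mu_{\rm m+p}$.** Fix a horizon $t>0$ and a thinning factor $\Lambda\ge1$. Independently of the runs, draw $A\sim\mathrm{Unif}(0,\Lambda)$ and a time $\rho\ge0$ with $\Pr(\rho>s)=\Lambda^{-1}\min\{1,\sqrt{t/s}\}$ for $s>0$. One replicate consists of three steps.

1. Follow the model run until $Uw_0+S_s<e^As$, or until time $t$. Set $Z_1=\Lambda\cdot\#\{k\in\{0,1,\dots\}:A+k\Lambda\le\log m_t\}$. This is zero if the run stopped early.
2. If $A\le1$, follow a marginal run until $S_s>As$, or until time $t$. Set $Z_2=\Lambda\,\mathbf 1\{M_t\le A\le1\}$.
3. Follow the model run until $\tau\wedge\rho$. Set $Z_3=2\Lambda\big(\sqrt{(\tau\wedge\rho)/t}-1\big)_+$.

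Let $\hat\Delta=Z_1+Z_2-Z_3$. The estimator $\hat\mu_{\rm m+p}$ is the average of $N$ independent copies of $Z_0-\hat\Delta$.

**Nuisance variables.** Suppose $p(y|\theta)$ is intractable because of a nuisance variable $\psi$, but $p(\theta,\psi,y)$ can be sampled and evaluated. The marginal + likelihood estimator of [6] uses a further approximation $q_\ell(y|\theta)$ and has bias $\Delta-\mathrm{KL}(p(\theta,y)\,\|\,p(\theta)q_\ell(y|\theta))$. Given proposals with finite $V$, our construction estimates each finite term without bias. For the first, take $(\theta,\psi)$ as the latent variable. For the second, take $\psi$ as the latent variable and $(\theta,y)$ as the outcome.

## 4 Convergence rates

We first bound the variance and cost of one replicate, and then show that no algorithm does better. The proofs are in Appendix B.

**Theorem 1.** *For every $t>0$ and $\Lambda\ge1$, we have $\mathbb E\hat\Delta=\Delta$, so $\hat\mu_{\rm m+p}$ is unbiased for the EIG. Let $C$ be the number of calls in one replicate beyond the two needed for $Z_0$. Then*
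$$\mathbb E\hat\Delta^2\le4\kappa^2+\Lambda\Big(2\Delta+\frac{28V}{t}\Big),\qquad \mathbb EC\le\frac{t\Delta+10V+4V\log(1+t/V)}{\Lambda}.$$
*In particular, if $V\le v$, $\Delta\le\delta$ with $0<\delta\le1$, and $t=v/\delta$, then*
$$\mathbb E\hat\Delta^2\le4\kappa^2+30\Lambda\delta,\qquad \mathbb EC\le\frac{15\,v\log(e/\delta)}{\Lambda}. \tag{3}$$

Since $\Delta\le\kappa$, we may take $\delta\ge\kappa$ tending to zero and $\Lambda=\delta^{-1/2}$ in (3). This gives the following.

**Corollary 1.** *Fix the model and $q_p$. Along any sequence of marginal approximations with $\kappa\to0$, one can choose $t$ and $\Lambda$ so that $\mathbb EC\to0$ and $\mathbb E(Z_0-\hat\Delta-Z_*)^2\to0$.*

The unbiased estimator thus approaches both the cost and the variance of plain Monte Carlo with a known marginal, however slowly $q_m$ converges. For $\hat\mu_{\rm marg}$ to have the same asymptotic error, one needs $\Delta=o(N^{-1/2})$.

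To state optimality, let $\mathcal C(v,\delta,\sigma)$ be the class of all models and approximations, on any spaces, with
$$V\le v,\qquad\Delta\le\delta,\qquad\operatorname{Var}Z_0\le\sigma^2,\qquad\operatorname{Var}Z_*\le\sigma^2 .$$
An estimator knows the spaces, the prior, $q_m$ and $q_p$, but learns about the likelihood only through calls. It may be randomized, adaptive and biased. Let $\mathcal R(T)$ be the least worst-case mean squared error over $\mathcal C(v,\delta,\sigma)$ among estimators making at most $T$ calls in expectation on each member of the class. Let $\mathcal R_{\rm pas}(T)$ be the same quantity for passive estimators.

**Theorem 2.** *For all $v\ge2$, $0<\delta\le1$, $\sigma\ge1$ and $T\ge3$,*
$$\mathcal R(T)\asymp\frac{\sigma^2}{T}+\min\Big\{\delta^2,\frac{v\,\delta\log(e/\delta)}{T}\Big\},\qquad \mathcal R_{\rm pas}(T)\asymp\frac{\sigma^2}{T}+\min\Big\{\delta^2,\frac vT\Big\},$$
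*where $\asymp$ denotes equality up to absolute constant factors. The first rate is attained by the better of $\hat\mu_{\rm marg}$ and $\hat\mu_{\rm m+p}$.*

The lower bounds cover algorithms that spend some of their calls retraining either approximation.

**Selecting an estimator.** If a root mean squared error $\varepsilon$ of order $\delta$ is acceptable, $\hat\mu_{\rm marg}$ is optimal. Table 1 gives the cost when $\varepsilon$ is below a small constant times $\delta$.

| Method | Worst-case calls, up to constants |
|---|---|
| $\hat\mu_{\rm marg}$ | cannot reach $\varepsilon$ |
| Best passive estimator | $(\sigma^2+v)/\varepsilon^2$ |
| $\hat\mu_{\rm m+p}$, optimal among all estimators | $(\sigma^2+v\delta\log(e/\delta))/\varepsilon^2$ |

*Table 1: Cost of estimating the EIG more accurately than the marginal bound.*

## 5 Related work

**Nested Monte Carlo** [14], its variational form [6] and the **contrastive bounds** of [7] are passive. Such bounds remain standard for evaluating designs [10]. Like the annealing methods of [3, 9], contrastive bounds exploit the fact that $\theta_0$ is an exact posterior sample, and we do too.

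The **multilevel estimator** of Goda et al. [8] has cost $O(\varepsilon^{-2})$ when the normalized weights have $a>2$ moments and their logarithms have $b>2$ moments, with $(a-2)(b-2)>4$. Chopin et al. [4] debias a logarithm by a random **Taylor expansion**, which could be centred at $q_m(y)$. The exponent of $\varepsilon$ in Table 1 is therefore not new; the dependence on $v$ and $\delta$ is. Applied to simulated outcomes, both methods are passive, so Theorem 2 shows that no tuning gives them our rate. Quasi-Monte Carlo methods [2] exploit smoothness, which our class does not provide.

The closest attempt to use $q_m$ within a consistent estimator is the **control variate** scheme in Appendix F of [6], which comes with no rate and whose nested part is passive. Federici et al. [5] estimate the gap of a generative bound with a discriminative bound.

Our tools come from several sources. The ballot theorem is due to Takács [18]. Integral representations of the KL divergence such as (6) below are standard [17], and Step 3 is random truncation as in [15]. Lee and Valiant [12] estimate the proportion of biased coins in a population by abandoning most coins early, and prove a lower bound by reduction to a single coin. We follow that plan, but their problem has one scale of bias, whereas our logarithm comes from many scales at once. Products of errors are familiar from doubly robust estimation [16], and minimax analysis with black-box pilot estimates follows [1].

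## 6 Discussion

We have found the optimal way, up to constants, to combine a variational marginal and a variational posterior in EIG estimation. The gain requires evaluating the likelihood at outcomes that the model did not generate.

The results have limits. We have not optimized the constants and report no numerical experiments. Efficient tuning requires rough bounds on $V$ and $\Delta$, although unbiasedness holds for every tuning. Cost is controlled in expectation, and Theorem 2 does not address $\delta>1$. Finally, the lower bounds concern black-box likelihoods, so models with known structure may be easier.

## A Details for the estimator

### A.1 Change of measure

Let $\Pi_t=\{(s_i,w_i):s_i\le t\}$, and let $w'$ be the weight of one further draw from $q_p(\cdot|y)$. Since $\Delta$ and $V$ are finite, $p(\theta,y)$ is absolutely continuous with respect to $q_mq_p$, with density $w$. The law of $\Pi_t$ given $y$ is the same in both runs. Hence, for $f\ge0$,
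$$\mathbb Ef(y,w_0,\Pi_t)=\mathbb E_{\mathbb Q}[w'f(y,w',\Pi_t)]=\frac1t\,\mathbb E_{\mathbb Q}\sum_{i:\,s_i\le t}w_i\,f\big(y,w_i,\Pi_t\setminus\{(s_i,w_i)\}\big). \tag{4}$$
The second equality applies the Mecke formula [11, Chapter 4] given $y$. That formula states that a Poisson process $\Pi$ with intensity measure $\pi$ satisfies $\mathbb E\sum_{x\in\Pi}g(x,\Pi\setminus\{x\})=\int\mathbb Eg(x,\Pi)\,\pi(dx)$ for $g\ge0$. In particular, $\mathbb E_{\mathbb Q}R_t=1$ and
$$\mathbb Ef(y,w_0+S_t)=\mathbb E_{\mathbb Q}[R_t\,f(y,S_t)]. \tag{5}$$
Terms carrying a zero weight are read as zero.

### A.2 Proof of Lemma 1

We use the following form of the ballot theorem [18], and include its proof for completeness.

**Ballot theorem.** *Let $F$ be a right-continuous nondecreasing step function on $\mathbb R$, with locally finitely many jumps and $F(x+a)=F(x)+b$, where $a,b>0$. For $\gamma>0$, the fraction of $x\in[0,a)$ such that $F(x+h)-F(x)\le\gamma h$ for all $h\ge0$ is $(1-b/(\gamma a))_+$.*

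If $b>\gamma a$, the condition fails at $h=a$. Otherwise put $g(x)=\gamma x-F(x)$ and $\underline g(x)=\inf_{x'\ge x}g(x')$, so that the condition reads $g(x)=\underline g(x)$. Between consecutive jumps $x_1\le x<x_2$, we have $\underline g(x)=\min\{g(x),\underline g(x_2)\}$. As $g$ only jumps downwards, $\underline g$ is continuous and piecewise linear. Apart from finitely many points per period, its slope is $\gamma$ where $g=\underline g$ and zero elsewhere. It rises by $\gamma a-b$ over one period, which proves the claim.

*Proof of (1).* In the marginal run, condition on $y$, on the number of arrivals in $[0,t]$, and on their weights listed in random order. The arrival times are then independent and uniform. Put $b=S_t$. If $b=0$, then $M_t=0$ and the sum in (4) vanishes, in agreement with (1). So let $b>0$, and extend $S$ to a function $F$ with $F(x+t)=F(x)+b$.

The event $M_t\le c$ says that $F(h)-F(0)\le ch$ for all $h\ge0$. The law of the arrival times is invariant under rotation modulo $t$, so we may replace the origin by a uniform point. The ballot theorem gives conditional probability $(1-b/(ct))_+$. This is the second identity.

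For the first, let $G(z)=\inf\{x:F(x)>z\}$. This is a right-continuous nondecreasing step function with $G(z+b)=G(z)+t$. Take $z$ uniform on $[0,b)$. Then $G(z)=s_J$, where $J=j$ with probability $w_j/b$, and $F(s_J)-z=Uw_J$ with $U$ uniform and independent of $J$. The pair $(J,U)$ is independent of the arrival times. Given $(J,U)$, the other arrival times, measured from $s_J$ modulo $t$, are therefore still independent and uniform. By (4), $\mathbb P(m_t\ge c)$ is the $\mathbb Q$-expectation of $b/t$ times the conditional probability that
$$F(s_J+s)-z\ge cs\quad\text{for all }0\le s<t .$$
This event forces $b\ge ct$, so it is equivalent to the same inequality for all $s\ge0$. Since
$$G(z+h)-G(z)=\inf\{s\ge0:F(s_J+s)-z>h\},$$
it is also equivalent to $G(z+h)-G(z)\le h/c$ for all $h\ge0$. The ballot theorem applied to $G$ gives probability $(1-ct/b)_+$. Multiplying by $b/t$ gives $(R_t-c)_+$.

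*Proof of (2).* By (5), $D_t=\mathbb E_{\mathbb Q}[R_t\log R_t-R_t+1]$. For $x\ge0$,
$$x\log x-x+1=\int_1^\infty(x-c)_+\frac{dc}{c}+\int_0^1(1-x/c)_+\,dc. \tag{6}$$
Taking expectations and using (1),
$$D_t=\int_1^\infty\mathbb P(m_t\ge c)\frac{dc}c+\int_0^1\mathbb Q(M_t\le c)\,dc,$$
which is (2). ∎

### A.3 Proof of Lemma 2

Let $u_t=(w_0+S_t)/(t\,r(y))$, so that $D_t-\Delta=\mathbb E\log u_t$. Since $\mathbb E[w_0/r]=V$, we have $\mathbb Eu_t=1+V/t$. By (5), $\mathbb E[1/u_t]\le\mathbb E_{\mathbb Q}r=1$. Two applications of Jensen's inequality give
$$0\le D_t-\Delta\le\log(1+V/t).$$
In particular, $D_t\to\Delta$ as $t\to\infty$.

The process $S$ jumps at unit rate, with jumps distributed as $w'$ given $y$. So for $t<t'$,
$$D_{t'}-D_t=\int_t^{t'}\Big\{\mathbb E\log\Big(1+\frac{w'}{w_0+S_s}\Big)-\frac1s\Big\}ds .$$
Now use (5), then $x\log(1+w/x)=\int_0^1\frac{wx}{x+uw}\,du$, and then the first equality in (4):
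$$s\,\mathbb E\log\Big(1+\frac{w'}{w_0+S_s}\Big)=\mathbb E_{\mathbb Q}\Big[S_s\log\Big(1+\frac{w'}{S_s}\Big)\Big]=\mathbb E\frac{S_s}{S_s+Uw_0}=1-\mathbb P(\tau>s).$$
Substituting and letting $t'\to\infty$ proves the integral formula. Finally, $\mathbb P(\tau>s)$ is nonincreasing, so
$$\mathbb P(\tau>t)\le\int_{t/e}^t\mathbb P(\tau>s)\frac{ds}s\le D_{t/e}-\Delta\le\frac{eV}{t}.\qquad∎$$

## B Details for convergence rates

### B.1 Proof of Theorem 1

**Mean.** Averaging over $A$ gives $\mathbb E[Z_1|m_t]=\log^+m_t$ and $\mathbb EZ_2=\mathbb E_{\mathbb Q}(1-M_t)_+$. Thus $\mathbb E[Z_1+Z_2]=D_t$ by Lemma 1. Also,
$$Z_3=\int_t^\infty\frac{\mathbf 1\{\tau\wedge\rho>s\}}{\Pr(\rho>s)}\frac{ds}s ,$$
so $\mathbb EZ_3=D_t-\Delta$ by Lemma 2. Hence $\mathbb E\hat\Delta=\Delta$.

**Second moment.** We have $Z_1\le\log^+m_t+\Lambda$ and $Z_2\le\Lambda$. Therefore
$$\mathbb EZ_1^2+\mathbb EZ_2^2\le\mathbb E(\log^+m_t)^2+\Lambda D_t .$$
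By (5) and the inequality $x\log^2x\le(x-1)^2$,
$$\mathbb E\log^2u_t\le\mathbb E_{\mathbb Q}\Big[\frac{(R_t-r)^2}{r};\,r>0\Big]=\frac1t\,\mathbb E_{\mathbb Q}\Big[\frac{w'^2}{r};\,r>0\Big]=\frac Vt .$$
As $m_t\le r\,u_t$, this gives $\mathbb E(\log^+m_t)^2\le2\kappa^2+2V/t$.

For $s\ge t$, the derivative of $4\Lambda^2(\sqrt{s/t}-1)^2$ is at most $4\Lambda^2/t$. Hence
$$\mathbb EZ_3^2\le\int_t^\infty\frac{4\Lambda^2}{t}\cdot\frac{eV}{s}\cdot\frac{\sqrt{t/s}}{\Lambda}\,ds=\frac{8e\Lambda V}{t}.$$
The three variables are nonnegative, so $\hat\Delta^2\le2Z_1^2+2Z_2^2+Z_3^2$. The stated bound follows from $D_t\le\Delta+V/t$, $\Lambda\ge1$ and $6+8e<28$.

**Cost.** The expected number of arrivals up to and including a stopping time equals the mean of that time. For $s<t$, Step 1 is still running only if $A\le\log m_s$, and Step 2 only if $M_s\le A\le1$. By (2), these two probabilities sum to at most $D_s/\Lambda$. The two steps therefore cost at most
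$$\frac1\Lambda\int_0^t\Big[\Delta+\log\Big(1+\frac Vs\Big)\Big]ds\le\frac{t\Delta+V+V\log(1+t/V)}{\Lambda}.$$
Step 3 costs at most
$$\frac1\Lambda\int_0^\infty\min\Big\{1,\frac{eV}s\Big\}\min\Big\{1,\sqrt{\frac ts}\Big\}ds\le\frac{3eV+eV\log(1+t/V)}{\Lambda}.$$
Adding these proves the cost bound. For (3), note that $V\log(1+t/V)$ increases with $V$, and that $\log(1+1/\delta)\le\log(e/\delta)$. ∎

### B.2 Upper bounds in Theorem 2

Write $\ell=\log(e/\delta)$ and use $N=\lfloor T/3\rfloor$ replicates. On $\mathcal C(v,\delta,\sigma)$, the passive estimator $\hat\mu_{\rm marg}$ has mean squared error at most $\sigma^2/N+\delta^2$.

Since $\log r=Z_0-Z_*$, we have $\kappa^2\le\delta^2+4\sigma^2\le5\sigma^2$. Take $t=v/\delta$ and $\Lambda=15v\ell$. By (3), a replicate of $\hat\mu_{\rm m+p}$ costs at most three calls on average and has variance $O(\sigma^2+v\delta\ell)$. This proves the upper bound on $\mathcal R$.

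For a passive estimator, replace $Z_2$ by $Z_2'=\Lambda\mathbf 1\{A\le1\}(1-\log^-m_t)$, which costs at most $t/\Lambda$ calls on average. By (1), $\mathbb P(m_t<c)=\mathbb E_{\mathbb Q}\min\{R_t,c\}\le c$. Thus $\mathbb E(\log^-m_t)^2\le2$, and
$$1-\mathbb E\log^-m_t=1-\int_0^1\mathbb E_{\mathbb Q}\min\{R_t/c,1\}\,dc=\mathbb E_{\mathbb Q}(1-M_t)_+ .$$
So $\mathbb EZ_2'=\mathbb EZ_2$ and $\mathbb EZ_2'^2\le3\Lambda$. With $t=v$ and $\Lambda=15v$, the bounds in B.1 give an unbiased replicate with at most three calls on average and variance $O(\sigma^2+v)$. This proves the upper bound on $\mathcal R_{\rm pas}$.

### B.3 Two lemmas for the lower bounds

Put $T'=\lceil10T\rceil$ and $[n]=\{1,\dots,n\}$. The first lemma is the usual reduction to testing.

**Lemma 3.** *Consider two random problems, indexed by $h=0,1$, with the same finite spaces, prior, $q_m$ and $q_p$. Let $|e_0-e_1|\ge4\varepsilon$. Suppose that, with probability at least $0.95$, problem $h$ lies in $\mathcal C(v,\delta,\sigma)$ and has EIG within $\varepsilon$ of $e_h$. Suppose also that, for every algorithm making at most $T'$ calls, the two laws of the transcript are within total variation $1/4$. Then $\mathcal R(T)\ge\varepsilon^2/5$. The same holds for passive algorithms and $\mathcal R_{\rm pas}$.*

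*Proof.* Take an estimator with worst-case risk $\mathcal E$. Halt it if it exceeds $T'$ calls, and otherwise report the $e_h$ nearer to its output. By Markov's inequality, this test errs with probability at most $0.05+0.1+\mathcal E/\varepsilon^2$ under each hypothesis. The two error probabilities sum to at least $3/4$, so $\mathcal E\ge0.225\,\varepsilon^2$. ∎

By Pinsker's inequality, a KL divergence of at most $1/32$ gives total variation at most $1/8$. This leaves room for exceptional events of probability at most $1/16$ under each hypothesis.

The second lemma is the source of the logarithm. Fix $0<\alpha\le1/4$ and an integer $1\le K\le\alpha^{-1/8}$. For $\lambda\in[0,1]$, let $P_\lambda$ be the law of the flips of the following random $\pm1$ coin. With probability $\lambda\alpha k$ it has *type* $k\in[K]$, and otherwise it is fair. A coin of type $k$ has mean $\pm1/k$, where the law of the sign is arbitrary but does not depend on $\lambda$.

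Let $P^{(k)}$ be the law of the flips given type $k$, and let $L^{(k)}_j$ be its likelihood ratio with respect to $P_0$ after $j$ flips. The likelihood ratio of $P_\lambda$ is then $1+\lambda W_j$, where
$$W_j=\sum_{k\le K}\alpha k\,(L_j^{(k)}-1)\ge-\beta,\qquad\beta=\sum_{k\le K}\alpha k\le\alpha^{3/4}\le\tfrac12 .$$

**Lemma 4.** *For $0<\eta\le1/2$ and every bounded stopping time $\nu$ of the flips,*
$$E_1\log\frac{1+W_\nu}{1+(1-\eta)W_\nu}\le36\,\alpha\eta^2\,E_1\nu .$$

*Proof.* Either $\nu\equiv0$, and there is nothing to prove, or $\nu\ge1$. Let $Y=W_\nu/(1+W_\nu)$. Then $|Y|\le1$ and $E_1Y=E_0W_\nu=0$. Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, the left side is at most $\eta^2E_1Y^2$.

Let $\mathcal A=\{W_\nu>\sqrt\alpha\}$. Outside $\mathcal A$ we have $Y^2\le4\alpha$, and on $\mathcal A$ we have $Y^2\le Y$. Hence
$$E_1Y^2\le4\alpha+E_0[W_\nu;\mathcal A]\le4\alpha+\sum_{k\le K}\alpha k\,P^{(k)}(\mathcal A).$$

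Let $X_j$ be the sum of the first $j$ flips, and put $X^*=\max_{j\le\nu}|X_j|$. The event $\mathcal A\cup\{X^*\ge k\}$ is determined at the time $\nu\wedge\min\{j:|X_j|=k\}$. At that time $L^{(k)}\le e^{|X|/k}\le e$. Therefore
$$P^{(k)}(\mathcal A)\le e\,P_0(\mathcal A)+e\,P_0(X^*\ge k).$$
Markov's inequality for $W_\nu+\beta$ gives $P_0(\mathcal A)\le\beta/\sqrt\alpha$. Doob's inequality handles all types at once:
$$\sum_kk\,P_0(X^*\ge k)\le E_0(X^*)^2\le4E_0X_\nu^2=4E_0\nu .$$
Since $\beta^2/\sqrt\alpha\le\alpha$ and $\nu\ge1$, we obtain $E_1Y^2\le(4+5e)\alpha E_0\nu\le18\alpha E_0\nu$. Finally, $E_1\nu\ge(1-\beta)E_0\nu\ge E_0\nu/2$. ∎

### B.4 The lower bound $\min\{\delta^2,v\delta\ell/T\}$

**Construction.** Set
$$B=\lfloor v/2\rfloor,\qquad K=\lfloor\delta^{-1/8}\rfloor,\qquad H=\sum_{k\le K}\frac1k,\qquad\alpha=\frac{\delta}{4H}.$$
Then $\alpha$ and $K$ satisfy the conditions of Lemma 4. Also $B\ge v/4$, and $H\ge\max\{1,\frac18\log(1/\delta)\}\ge\ell/9$.

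Let $\Theta$ be a finite set, and let outcomes be triples $(i,b,\xi)\in[n]\times[B]\times\{\pm1\}$. We call $i$ the block and $b$ the position. The prior, $q_p$ and $q_m$ are all uniform.

For each block, draw an independent coin as in Lemma 4, with a symmetric sign and mean $\mu_i$. The two hypotheses are $\lambda=1$ and $\lambda=1-\eta$. For each *cell* $(\theta,i)$, independently draw a uniform position $b(\theta,i)$ and a flip $\xi(\theta,i)$ of coin $i$. Let $p(\cdot|\theta)$ be uniform on the $n$ points $(i,b(\theta,i),\xi(\theta,i))$.

**Membership of the class.** We always have $Z_0=\log2B$ and $V=\mathbb E[2B/r]\le2B\le v$. As $|\Theta|\to\infty$, $r(i,b,\xi)\to1+\xi\mu_i\in[0,2]$ almost surely. Now $\operatorname{Var}Z_*\le\mathbb E_{q_m}[r\log^2r]$, and the limit of this bound is at most $\max_{0\le x\le2}x\log^2x<1$. Also $\Delta\to\frac1n\sum_i\phi(\mu_i)$, where
$$\phi(\mu)=\tfrac12\big[(1+\mu)\log(1+\mu)+(1-\mu)\log(1-\mu)\big]\in[\mu^2/2,\ \mu^2].$$
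As $n\to\infty$, this average tends to $\lambda\Delta_1$, where $\Delta_1=\sum_{k\le K}\alpha k\,\phi(1/k)\in[\delta/8,\delta/4]$.

Recall that $\mathrm{EIG}=\log2B-\Delta$. Taking $n$ large and then $|\Theta|$ large, the first hypothesis of Lemma 3 holds with $\varepsilon=\eta\delta/32$.

**Reduction to coins.** We answer an algorithm's calls by sampling cells only when needed. At the start, we take one *preliminary* flip of every coin and keep it hidden from the algorithm.

- For a simulation call at $\theta$, draw a uniform block $i$. Abort if it appeared in an earlier call. Otherwise draw $b(\theta,i)$ and use the preliminary flip as $\xi(\theta,i)$.
- For an evaluation call at $(\theta,(i,b,\xi))$, return zero if $b\ne b(\theta,i)$. Otherwise, if the cell has no flip yet, take a new *paid* flip of coin $i$. Then return the likelihood.

The abort probability is at most $T'^2/n$, which is below $1/16$ for large $n$. Until an abort, the transcript has the correct law.

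A paid flip requires guessing a position. A guess preceded by fewer than $B/2$ wrong guesses in its cell yields a paid flip with conditional probability at most $2/B$. At most $2T'/B$ cells receive $B/2$ or more wrong guesses, and each yields at most one paid flip. So the numbers $\nu_i$ of paid flips satisfy $E_1\sum_i\nu_i\le4T'/B$.

Condition on all randomness other than the coins, and on the preliminary flips. By symmetry, those flips are uniform and independent of the types under both hypotheses. The conditioning changes only the law of each sign given the type, in a way that does not depend on $\lambda$. The coins thus remain independent and of the form covered by Lemma 4.

The log likelihood ratio of the paid flips is the sum over coins of the logarithm in Lemma 4, evaluated at $\nu_i$. If we condition further on the full flip sequences of all other coins, $\nu_i$ is a bounded stopping time for coin $i$. The KL divergence between the two hypotheses is therefore at most $144\,\alpha\eta^2T'/B$.

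Choose $\eta^2=\min\{1/4,\ B/(4608\,\alpha T')\}$, so that this is at most $1/32$. Since $\delta/\alpha=4H$, Lemma 3 gives
$$\mathcal R(T)\gtrsim\eta^2\delta^2\gtrsim\min\{\delta^2,\ v\delta\ell/T\}.$$

### B.5 The passive lower bound $\min\{\delta^2,v/T\}$

Now let $B=\lfloor v\rfloor\ge2$. Choose a rational $\eta\in[\eta_0/2,\eta_0]$, where $\eta_0=\min\{\delta/2,\sqrt{B/(64T')}\}$. Choose a positive integer $k$ such that $Bk/(1+\eta)$ is an integer. The two hypotheses are $J=Bk$ and $J=Bk/(1+\eta)$; in both cases $J\ge k$.

Outcomes lie in $[n]\times[Bk]$, the set $\Theta$ is finite, and the prior, $q_p$ and $q_m$ are uniform. Each block $i$ independently receives a uniformly random set of $J$ active positions. Each cell $(\theta,i)$ independently receives a uniformly random $k$-element subset of them. Let $p(\cdot|\theta)$ be uniform on the $nk$ outcomes assigned to $\theta$.

Then $Z_0=\log B$ and $V\le B$. As $|\Theta|\to\infty$, $r\to Bk/J$ on the active outcomes. So $\operatorname{Var}Z_*\to0$, and $\Delta$ tends to $0$ or to $\log(1+\eta)\in[\eta/2,\delta/2]$. For large $|\Theta|$, the first hypothesis of Lemma 3 holds with $\varepsilon=\eta/8$.

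Except with probability at most $T'^2/n$, all simulation calls land in distinct blocks. In that case a passive algorithm touches only one outcome per block, whose position is uniform under both hypotheses. An evaluation at a pair not previously simulated or evaluated then inspects a fresh cell. It returns $1/(nk)$ with probability $k/J$, independently of the past, and zero otherwise.

This probability is $1/B$ or $(1+\eta)/B$. Bounding KL by $\chi^2$, each call contributes at most $2\eta^2/B$, for a total of at most $1/32$. With $n$ large, Lemma 3 gives $\mathcal R_{\rm pas}(T)\gtrsim\min\{\delta^2,v/T\}$.

### B.6 The lower bound $\sigma^2/T$

Let $J=\lceil e^\sigma\rceil$, so that $\sigma\le\log J\le2\sigma$. Both $\theta$ and $y$ lie in $[n]\times[J]$, and the prior and $q_m$ are uniform. Each block $i$ has a hidden bit $z_i$. Given $\theta$ in block $i$, let $y=\theta$ if $z_i=1$, and let $y$ be uniform on the block if $z_i=0$. Take $q_p(\cdot|y)$ to be the equal mixture of the point mass at $y$ and the uniform distribution on its block.

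Then $\Delta=0$ and $V\le2$. Moreover, $Z_0=Z_*=\log n+z_i\log J$, whose variance is at most $(\log J)^2/4\le\sigma^2$.

Draw the bits independently with mean $1/2$ or $1/2+\eta$, where $\eta^2=1/(128T')$. Each call can be answered by revealing at most one new bit, so the KL divergence is at most $4\eta^2T'=1/32$. As $n\to\infty$, the two EIG values concentrate at points $\eta\log J$ apart. Lemma 3 gives $\mathcal R_{\rm pas}(T)\ge\mathcal R(T)\gtrsim\sigma^2/T$.

The maximum of two lower bounds is at least half their sum. Combining this section with B.4 and B.5 therefore completes the proof of Theorem 2. ∎
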